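\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{The Number of Frequency Components Needed to Segment a Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Spectral domain principal component analysis looks for mutually incoherent subseries through the second moments of finitely many frequency components. We ask how many frequency bands are needed before every block structure seen in these moments holds at all frequencies. For a $p$-variate autoregression of order $q$, the variance matrices of the frequency components need exactly $(p-1)q+1$ bands to fix the block structure of the co-spectrum. When the covariances with the Hilbert transforms are added, the answer depends sharply on the order. For $q=1$, any division of the frequency range into two bands determines the whole model, in every dimension, with a stability constant that is free of the dimension. For $q\geq2$ the number of bands must be of order $pq$. With fewer, all band matrices can be exactly block diagonal although every two linear combinations of the series are almost perfectly coherent. The two-band result rests on a matrix version of the Rad\'o--Kneser--Choquet theorem for harmonic maps. Explicit examples and an application to band-summarized data are given.
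\end{abstract}

\section{Introduction}

Multivariate recordings are often reduced to a few frequency bands before they are analyzed. In neuroscience, an EEG with dozens of channels is summarized by one cross-spectral matrix for each of four or five rhythms. In economics, comovement is reported for a long-run band, a business-cycle band and a short-run band. Latent groups of variables are then read off from the block structure that these matrices share. It is therefore useful to know when a block structure seen in a few bands belongs to the series itself.

\citet{cgy} introduced the segmentation of a stationary series into uncorrelated subseries by a contemporaneous linear transformation, using finitely many lagged covariances. \citet{sund} replaced the lagged covariances by the variance matrices of $F$ frequency components. Remark 2.1 of that paper argues, by analogy with the choice of lags, that $F$ only has to be large enough to carry the block structure, but leaves the required size open. Joint diagonalization of band-averaged spectral matrices is also standard in source separation (\citealp{pham}, \citealp{congedo}). The finest common block structure of given matrices can be computed (\citealp{murota}), but this does not tell us whether enough matrices were supplied.

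For a vector autoregression of order $q$, or VAR($q$), the time domain question is easy: lags $0,\dots,q$ suffice by the Yule--Walker equations. Identification from other second moments is harder. \citet{anderson} obtain generic identifiability from mixed-frequency data, and \citet{mlikota} gives autoregressions that cannot be told apart at a coarser sampling rate. \citet{qu} give rank conditions for local identification when the spectral density is known pointwise on a set of frequencies. The closest global results concern generalized moment problems (\citealp{georgiou}). There the inverse spectral density is built from the same functions that define the moments, and uniqueness comes from convexity. Here the moments are defined by indicators of bands and the inverse density is a trigonometric polynomial, so that argument is unavailable. We know of no earlier global result for band integrals of a multivariate autoregression.

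We obtain three results, each valid for every placement of the band edges. a). The variance matrices need exactly $(p-1)q+1$ bands before their block structure is guaranteed to survive refinement of the bands. b). If the imaginary parts of the band matrices are kept, two bands determine every VAR(1), whatever its dimension. c). This independence of the dimension fails at every higher order, where we find the required number of bands to within a factor of four.

Section \ref{sec:method} gives the definitions and the theorems. Section \ref{sec:examples} contains two explicit models and Section \ref{sec:application} an application to estimation. Open points are listed in Section \ref{sec:conclusion}, and the proofs are in the Appendix.

\section{Methodology}\label{sec:method}

We first describe the model and the band matrices, and then say what it means for a set of bands to be adequate. A prime denotes the transpose and a star the conjugate transpose. The operator norm is $\|\cdot\|_2$ and the Frobenius norm is $\hs{\cdot}$. The following is assumed throughout, with $p\geq2$ and $q\geq1$.

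\begin{assumption}\label{as:var}
$X_t$ is a real $p$-variate zero mean stationary series satisfying $X_t=\sum_{k=1}^q\Phi_kX_{t-k}+e_t$. Here $e_t$ is white noise with positive definite variance $\Sigma$, and $\det(I-\sum_k\Phi_kz^k)\neq0$ for $|z|\leq1$.
\end{assumption}

Let $\Gamma=var(X_t)$ and $f(\omega)=(2\pi)^{-1}\sum_k cov(X_{t+k},X_t)e^{-ik\omega}$. By the matrix Fej\'er--Riesz theorem (Chapter II of \citealp{hannan}), the spectral matrices allowed by Assumption \ref{as:var} are exactly those of the form
\begin{equation}\label{eq:P}
f=P^{-1},\qquad P(\omega)=\sum_{|k|\leq q}P_ke^{ik\omega}\ \text{ positive definite for all }\omega,\qquad P_{-k}=P_k'\ \text{ real}.
\end{equation}
The real part $\re f$ is the co-spectrum. Choose edges $0=\theta_0<\theta_1<\dots<\theta_F=\pi$ and define the band matrices
\[
M_j=\int_{\theta_{j-1}}^{\theta_j}f(\omega)\,d\omega,\qquad j=1,\dots,F.
\]
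The $j$th frequency component of $X_t$ has variance matrix $2\re M_j$. Its covariance with its Hilbert transform is $2\im M_j$, up to a sign convention (\citealp{brillinger}). Since $\sum_j2\re M_j=\Gamma$, the sum of the variance matrices does not depend on the bands. Our question concerns the matrices taken individually.

\subsection{Adequate sets of frequency bands}

A \emph{split} is a real invertible matrix $A=(A_1,\dots,A_m)$ whose columns are divided into $m\geq2$ blocks. It \emph{separates} a matrix $G$ if $A_i'GA_l=0$ for all $i\neq l$. It is a \emph{segmentation} if it separates $f(\omega)$ for every $\omega$, that is, if the subseries $A_i'X_t$ are mutually incoherent. For given $p$ and $q$, we call the bands
\begin{itemize}
\item[(a).] \emph{variance-adequate} if, for every VAR($q$), each split that separates $\re M_1,\dots,\re M_F$ separates $\re f(\omega)$ for all $\omega$;
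\item[(b).] \emph{adequate} if, for every VAR($q$), each split that separates $M_1,\dots,M_F$ is a segmentation.
\end{itemize}
Property (a) is the most that can be asked of variance matrices, since they depend on the co-spectrum only. The counterexamples below have $A=I$, so the results are unchanged if $A$ is required to be orthogonal as in \citet{sund}. Following that paper, we measure the dependence between $u'X_t$ and $v'X_t$, for nonzero $u,v\in\mathbb R^p$, by the integrated coherence
\[
D(u,v)=\int_{-\pi}^{\pi}\frac{|u'f(\omega)v|^2}{u'f(\omega)u\;v'f(\omega)v}\,d\omega\ \in[0,2\pi].
\]

\subsection{Theoretical properties}

We begin with the variance matrices.

\begin{theorem}\label{thm:variance}
A set of $F$ bands is variance-adequate if and only if $F\geq(p-1)q+1$.
\end{theorem}

\begin{remark}
The same proof gives the same threshold when the matrices $\re M_j$ are replaced by the values $\re f(\omega_j)$ at $F$ distinct frequencies in $(0,\pi)$. This is the discretization used by \citet{sund}.
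\end{remark}

A VAR(1) thus needs $p$ bands when only variances are used. The imaginary parts bring this down to two. Call a VAR(1) \emph{standardized} if $\Gamma=I$, which is achieved by passing to $\Gamma^{-1/2}X_t$. Then $\Sigma=I-\Phi\Phi'$, so $\|\Phi\|_2<1$. This norm is the largest canonical correlation between $X_t$ and $X_{t+1}$. For $0<\theta<\pi$ put
\[
s=\sin(\theta/2),\qquad c=\cos(\theta/2),\qquad C_\theta=\frac{4\pi}{s\min(s,c)},
\]
so that $C_{\pi/2}=8\pi$.

\begin{theorem}\label{thm:two}
Let $q=1$, $0<\theta<\pi$ and $M=\int_0^\theta f(\omega)\,d\omega$.
\begin{itemize}
\item[(a).] The matrices $\Gamma$ and $M$ determine $\Phi$ and $\Sigma$. A set of $F$ bands is adequate if and only if $F\geq2$.
\item[(b).] Write $M(\Phi)$ for the band matrix of the standardized series with coefficient $\Phi$. If $\|\Phi\|_2,\|\Psi\|_2\leq\tau<1$, then
\begin{equation}\label{eq:stable}
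\hs{\Phi-\Psi}\leq\frac{C_\theta}{1-\tau}\,\hs{M(\Phi)-M(\Psi)}.
\end{equation}
\item[(c).] Let $X_t$ be standardized with $\|\Phi\|_2\leq\tau<1$, and let $A$ be an orthogonal split with columns $u_1,\dots,u_p$. With sums over the ordered pairs $(a,b)$ lying in different blocks,
\[
4\pi(1-\tau)\sum|u_a'Mu_b|^2\ \leq\ \sum D(u_a,u_b)\ \leq\ \frac{4\pi C_\theta^2}{(1-\tau)^7}\sum|u_a'Mu_b|^2 .
\]
\end{itemize}
\end{theorem}

No constant depends on $p$, and no condition is placed on the eigenvalues of $\Phi$ beyond stationarity. The pairs $(\Gamma,M)$ and $(\Phi,\Sigma)$ both have $p^2+p(p+1)/2$ real coordinates, so part (a) uses no redundant equation.

\begin{remark}
The Rad\'o--Kneser--Choquet theorem states that the harmonic extension of a homeomorphism from the circle onto a convex curve is one-to-one on the disc (\citealp{duren04}). The map $\Phi\mapsto M(\Phi)$ comes from a harmonic map of the disc onto a triangle, evaluated at a matrix. Our argument is not confined to triangles. Let $u+\bar v$, with $u$ and $v$ analytic, be a sense-preserving harmonic homeomorphism of the disc onto a convex domain. \citet{css} show that the divided differences of $v$ are smaller in modulus than those of $u$. By compactness and Lemma \ref{lem:operator}, $\Phi\mapsto u(\Phi)+v(\Phi)^*$ is then one-to-one on $\{\|\Phi\|_2<1\}$ for matrices of every size.
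\end{remark}

One might now expect $q+1$ bands to be adequate for a VAR($q$). Indeed the values of $f$ at $q+1$ frequencies in $(0,\pi)$ determine the model, because they give $P$ in \eqref{eq:P} at $2q+2$ points of the circle. Averaging over bands destroys this property.

\begin{theorem}\label{thm:higher}
Let $q\geq2$.
\begin{itemize}
\item[(a).] Every set of $F\geq(p-1)q+1$ bands is adequate.
\item[(b).] No set of $F\leq\{(p-1)(q-1)+1\}/2$ bands is adequate. In fact, for any such bands and any $\eta>0$, there is a VAR($q$) for which the split of the first coordinate from the others separates $M_1,\dots,M_F$, while
\[
D(u,v)>2\pi-\eta\qquad\text{for all nonzero }u,v\in\mathbb R^p.
\]
\end{itemize}
\end{theorem}

For $\eta<2\pi$ the series in (b) has no segmentation at all. Changing the sign of its first coordinate gives a different VAR($q$) with the same band matrices, so the model is not identified either. This does not conflict with the consistency results of \citet{sund}, whose second step tests coherence at all frequencies.

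Finally we return to the variance matrices of a VAR(1). Once $F\geq p$, they can wrongly split an unsegmentable series only in the presence of a time reversal symmetry, of the kind studied in physics by \citet{casimir}.

\begin{proposition}\label{prop:reversal}
Let $X_t$ be a standardized VAR(1) with no segmentation, and let $F\geq p$. If some split separates $\re M_1,\dots,\re M_F$, then $V\Phi V'=\Phi'$ for an orthogonal matrix $V$. Equivalently, $VX_t$ and $X_{-t}$ have the same autocovariances.
\end{proposition}

\section{Examples}\label{sec:examples}

The two models of this section can be checked by hand.

\medskip
\noindent\textbf{Model 1}: Take $p=2$, $\Gamma=I$, and let $\Phi$ be $\tau\in(0,1)$ times the rotation by an angle $\phi\in(0,\pi)$. There is no segmentation, since $\Phi$ has no real eigenvector. However $\Phi^k+\Phi'^k=2\tau^k\cos(k\phi)I$, so every frequency component has a scalar variance matrix. The imaginary part reveals the dependence. For $\phi=\theta=\pi/2$, the off-diagonal entry of $M$ has modulus $\arctan(\tau)/\pi$.

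This model also shows that the order $1/(1-\tau)$ in \eqref{eq:stable} is correct. The eigenvectors of $M$ do not depend on $\phi$, and its eigenvalues are the Poisson integrals of the indicator of $(0,\theta)$ at $\tau e^{\pm i\phi}$. For two fixed angles in $(0,\theta)$, the band matrices therefore differ by $O(1-\tau)$ as $\tau\to1$, while the coefficient matrices stay apart.

\medskip
\noindent\textbf{Model 2}: Take $F\geq2$ bands of equal width, and put $r=2F$ and $p=r+1$. With uncorrelated unit white noises and $\delta>0$, define a VAR(2) by $X_{0,t}=e_{0,t}$ and
\begin{align*}
X_{k,t}&=kX_{0,t-k}-(k+r)X_{r,t-k}+\delta e_{k,t}, && k=1,2,\\
X_{k,t}&=2X_{k-1,t-1}-X_{k-2,t-2}+\delta e_{k,t}, && k=3,\dots,r-1,\\
X_{r,t}&=\tfrac{2r-2}{r}X_{r-1,t-1}-\tfrac{2r-1}{r}X_{r-2,t-2}+\delta e_{r,t}.
\end{align*}
Apart from terms in $e_1,\dots,e_{r-1}$, the first equation extends by induction to every $k<r$. Substitution in the last equation gives $X_{0,t-r}$ with coefficient one and $X_{r,t-r}$ with coefficient zero. The autoregressive polynomial thus has determinant one, and the model is stationary.

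With $z=e^{-i\omega}$, the cross-spectra with $X_{0,t}$ are $z^r/2\pi$ and $\{kz^k-(k+r)z^{k+r}\}/2\pi$ for $1\leq k<r$. Each is a multiple of the derivative in $\omega$ of some $z^k(1-z^r)$ with $0\leq k<r$, and these functions vanish at every edge $j\pi/F$. Hence $X_{0,t}$ appears unrelated to the other coordinates in all $F$ bands. Yet as $\delta\to0$ each of them becomes a filtered copy of it.

\section{Application to band-summarized data}\label{sec:application}

Suppose that a VAR(1) is recorded only through estimates $\widehat\Gamma$ and $\widehat M$. Let $\Phi$ be its standardized coefficient, with $\|\Phi\|_2\leq\tau<1$. Put $\widetilde M=\widehat\Gamma^{-1/2}\widehat M\widehat\Gamma^{-1/2}$, and let $\widehat\Phi$ minimize $\hs{M(\Psi)-\widetilde M}$ over $\|\Psi\|_2\leq\tau$. The triangle inequality and \eqref{eq:stable} give
\[
\hs{\widehat\Phi-\Phi}\leq\frac{2C_\theta}{1-\tau}\,\hs{\widetilde M-M(\Phi)}.
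\]
Integrated periodograms of a Gaussian VAR of fixed dimension and length $T$ have errors $O_p(T^{-1/2})$ (Section 7.6 of \citealp{brillinger}). The whole spectral matrix is then recovered at this rate from two bands, with no bandwidth to select.

As an illustration, consider 64 channels and five bands that cover $(0,\pi)$. Under a VAR(1), the complex band matrices determine the segmentation. The variance matrices alone would need 64 bands merely to guarantee the block structure of the co-spectrum. Under a VAR(2), five bands are inadequate from ten channels on, and with 64 channels even 32 bands are inadequate.

\section{Concluding remarks}\label{sec:conclusion}

We have counted the frequency components needed to determine the block structure of a vector autoregression. Bands behave like lags, in that their number can be chosen without regard to the dimension, only when the order is one and the imaginary parts are retained.

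The lower bounds concern the worst case, and a typical model may need far fewer bands. For $q\geq2$, Theorem \ref{thm:higher} gives the order $pq$ but not the constant. We do not know whether Theorem \ref{thm:two} extends to bands that leave part of $(0,\pi)$ uncovered when $\Gamma$ is unknown. We have also not given an algorithm with guaranteed convergence for the minimization in Section \ref{sec:application}.

\section*{Appendix: Proofs}

We write $d=p-1$ and $n=dq$. In the two constructions the coordinates are numbered $0,1,\dots,d$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:variance}}]
\emph{Sufficiency.} For real vectors $u,v$, \eqref{eq:P} gives $u'fv=u'\adj(P)v/\det P$. The denominator is positive, and the numerator is a real combination of the functions $e^{ik\omega}$ with $|k|\leq n$. Thus
\begin{equation}\label{eq:ratio}
u'f(\omega)v=\frac{R_1(\cos\omega)+i\sin\omega\,R_2(\cos\omega)}{\det P(\omega)}
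\end{equation}
with real polynomials $R_1,R_2$ of degree at most $n$. If $\re u'M_jv=0$ for all $j$, then $R_1(\cos\omega)$ has a zero inside each band. For $F>n$ this forces $R_1=0$.

\emph{Necessity.} Let $F\leq n$. Put $x=\cos\omega$ and $\sigma=i\sin\omega$. Both are real combinations of $e^{\pm i\omega}$, and $\sigma^2=x^2-1$. Let $Q(\omega)$ be the Hermitian tridiagonal $d\times d$ matrix with unit diagonal and
\[
Q_{k+1,k}=-\epsilon x^q\quad(1\leq k\leq d-2),\qquad Q_{d,d-1}=-\epsilon\sigma x^{q-1}.
\]
If $d=1$, take $Q=1$. The matrix is positive definite for $0<\epsilon<1/2$. Let $\mathcal V$ be the real vector space of columns
\[
w=\big(\sigma w_1(x),\dots,\sigma w_{d-1}(x),\,w_d(x)\big)',
\]
where the $w_k$ are real polynomials with $\deg w_k\leq q-1$ for $k<d$ and $\deg w_d\leq q$. Its dimension is $n+1$. With $J=\diag(i,\dots,i,1)$, both $J^*QJ$ and $J^*w$ are real. Hence the first $d-1$ entries of $Q^{-1}w$ are purely imaginary and the last is real.

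We claim that for small $\epsilon$ the last entry vanishes identically only when $w=0$. Let $\Delta_k$ be the leading principal minors of $Q$, with $\Delta_0=1$. The cofactor formula for a tridiagonal matrix gives
\[
\Delta_d\,(Q^{-1}w)_d=\Delta_{d-1}w_d+(x^2-1)\sum_{k=1}^{d-1}\epsilon^{d-k}\Delta_{k-1}\,x^{q(d-k)-1}w_k .
\]
It suffices to show linear independence of the functions
\[
\Delta_{d-1}x^l\quad(0\leq l\leq q),\qquad \Delta_{k-1}(x^2-1)x^{q(d-k)-1+l}\quad(1\leq k<d,\ 0\leq l<q).
\]
As $\epsilon\to0$, each $\Delta_k$ tends uniformly to one. These $n+1$ functions then tend to polynomials in $x$ of the distinct degrees $0,1,\dots,n$. Linear independence is an open condition, so the claim holds. Fix such an $\epsilon$.

For $w$ on a small sphere about the origin of $\mathcal V$, the matrix
\[
P_w=\begin{bmatrix}1&-w^*\\-w&Q\end{bmatrix}
\]
satisfies \eqref{eq:P}, so $f=P_w^{-1}$ is the spectral matrix of a VAR($q$). Block inversion gives
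\[
(f_{1,0},\dots,f_{d,0})'=\frac{Q^{-1}w}{1-w^*Q^{-1}w}.
\]
Thus $\re f_{k,0}=0$ for $1\leq k<d$, while $f_{d,0}$ is real, not identically zero, and odd in $w$. The $F$ band integrals of $f_{d,0}$ form a continuous odd map from an $n$-dimensional sphere to $\mathbb R^F$. Since $F\leq n$, the Borsuk--Ulam theorem gives a zero. At that $w$, the split of coordinate $0$ from the others separates every $\re M_j$ but does not separate $\re f$.
\end{proof}

The proof of Theorem \ref{thm:two} uses two lemmas. A dot denotes the derivative in $z$. For $u$ analytic on the unit disc, write $u[\lambda,\mu]=\{u(\lambda)-u(\mu)\}/(\lambda-\mu)$, with $u[\lambda,\lambda]=\dot u(\lambda)$. Define $\alpha$ and $\beta$ on the disc by $\alpha(0)=\beta(0)=0$ and
\[
\dot\alpha(z)=\frac1{(1-z)(1-2z\cos\theta+z^2)},\qquad \dot\beta(z)=z\dot\alpha(z).
\]
Both have real Taylor coefficients. The first lemma is a quantitative case of the inequality of \citet{css}, and it uses their shearing idea.

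\begin{lemma}\label{lem:scalar}
If $|\lambda|,|\mu|\leq\tau<1$, then $|\beta[\lambda,\mu]|\leq\tau|\alpha[\lambda,\mu]|$ and $|\alpha[\lambda,\mu]|\geq1/8$.
\end{lemma}

\begin{proof}
Let $\kappa=\alpha-e^{i\theta}\beta$. Then $\dot\kappa(z)=1/\{(1-z)(1-e^{-i\theta}z)\}$, and
\[
1+\frac{z\ddot\kappa(z)}{\dot\kappa(z)}=\frac12\Big(\frac{1+z}{1-z}+\frac{1+e^{-i\theta}z}{1-e^{-i\theta}z}\Big)
\]
has positive real part. By the criterion for convex maps (Section 2.5 of \citealp{duren83}), $\kappa$ is one-to-one and maps $\{|z|\leq\tau\}$ onto a convex set. The path $z(t)=\kappa^{-1}\{(1-t)\kappa(\mu)+t\kappa(\lambda)\}$ therefore stays in that disc. Integration along it gives, for every analytic $u$,
\[
u[\lambda,\mu]=\kappa[\lambda,\mu]\int_0^1\frac{\dot u(z(t))}{\dot\kappa(z(t))}\,dt .
\]
Taking $u(z)=z$ and using $|1/\dot\kappa|\leq4$ yields $|\kappa[\lambda,\mu]|\geq1/4$.

For $u=\alpha$ the integrand is $1/(1-e^{i\theta}z(t))$. The set $\{1/(1-\zeta):|\zeta|\leq\tau\}$ is a disc, hence convex, so the integral equals $1/(1-\zeta)$ for some $|\zeta|\leq\tau$. Therefore $\kappa[\lambda,\mu]=(1-\zeta)\alpha[\lambda,\mu]$, which gives $e^{i\theta}\beta[\lambda,\mu]=\zeta\alpha[\lambda,\mu]$. Both assertions follow.
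\end{proof}

The second lemma transfers such inequalities to matrices. The case $u(z)=z$ is the known Lipschitz estimate for functions of contractions in the Frobenius norm; see \citet{peller}. We use the inequality of \citet{ando}: if $L$ and $R$ are commuting Hilbert space operators of norm at most $\tau$, then $\|\rho(L,R)\|\leq\max_{|\lambda|,|\mu|\leq\tau}|\rho(\lambda,\mu)|$ for every polynomial $\rho$.

\begin{lemma}\label{lem:operator}
Let $u,v$ be analytic on the unit disc, with $u[\lambda,\mu]\neq0$ for $|\lambda|,|\mu|<1$. Suppose that $|v[\lambda,\mu]|\leq C|u[\lambda,\mu]|$ for $|\lambda|,|\mu|\leq\tau<1$. If $\|\Phi\|_2,\|\Psi\|_2\leq\tau$, then
\[
\hs{v(\Phi)-v(\Psi)}\leq C\,\hs{u(\Phi)-u(\Psi)}.
\]
\end{lemma}

\begin{proof}
On the complex $p\times p$ matrices with the Frobenius norm, the operators $L:Y\mapsto\Phi Y$ and $R:Y\mapsto Y\Psi$ commute and have norm at most $\tau$. The identity $\Phi^k-\Psi^k=\sum_{j=0}^{k-1}L^jR^{k-1-j}(\Phi-\Psi)$ gives $u(\Phi)-u(\Psi)=u[L,R](\Phi-\Psi)$, and likewise for $v$. The quotient $\rho=v[\cdot,\cdot]/u[\cdot,\cdot]$ is analytic on the unit bidisc, so
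\[
v(\Phi)-v(\Psi)=\rho(L,R)\{u(\Phi)-u(\Psi)\}.
\]
The Taylor series of $\rho$ converges absolutely and uniformly for $|\lambda|,|\mu|\leq\tau$. And\^o's inequality, applied to its partial sums, gives $\|\rho(L,R)\|\leq C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:two}}]
We start with (b). For a standardized VAR(1) and $z=e^{-i\omega}$,
\begin{equation}\label{eq:poisson}
2\pi f=I+\sum_{k\geq1}\big(z^k\Phi^k+\bar z^k\Phi'^k\big)=(I-z\Phi)^{-1}(I-\Phi\Phi')(I-\bar z\Phi')^{-1}.
\end{equation}
Termwise integration gives $M(\Phi)=\frac{\theta}{2\pi}I+h(\Phi)+h(\Phi)^*$, where
\[
h(z)=\frac1{2\pi i}\log\frac{1-e^{-i\theta}z}{1-z}=\frac s\pi\big\{e^{-i\theta/2}\alpha(z)-e^{i\theta/2}\beta(z)\big\}.
\]
The second equality holds because both sides vanish at zero and have derivative $(s/\pi)e^{-i\theta/2}\dot\kappa(z)$. In terms of the real matrix $N=N(\Phi)=\alpha(\Phi)-\beta(\Phi)'$, this reads
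\[
M(\Phi)=\frac{\theta}{2\pi}I+\frac s\pi\big\{c(N+N')-is(N-N')\big\}.
\]
Consequently
\begin{equation}\label{eq:MN}
\hs{M(\Phi)-M(\Psi)}\geq\frac{2s\min(s,c)}{\pi}\,\hs{N(\Phi)-N(\Psi)}.
\end{equation}
Apply Lemmas \ref{lem:scalar} and \ref{lem:operator} with $u=\alpha$, first for $v=\beta$ and then for $v(z)=z$. Since transposition preserves the Frobenius norm,
\[
\hs{N(\Phi)-N(\Psi)}\geq(1-\tau)\hs{\alpha(\Phi)-\alpha(\Psi)}\geq\frac{1-\tau}8\hs{\Phi-\Psi}.
\]
Together with \eqref{eq:MN} this proves (b).

For (a), take two VAR(1) series with the same $\Gamma$ and $M$, and standardize both by $\Gamma^{-1/2}$. By (b) their coefficients agree, and then so do their innovation variances.

Now let $F\geq2$ and let $A$ separate every $M_j$. Put $Y_t=A'X_t$, and let $E$ be a diagonal matrix of signs that is constant on each block. The VAR(1) series $Y_t$ and $EY_t$ have the same band matrices, and hence the same variance. Taking $\theta=\theta_1$, we conclude that they have the same spectral matrix. Thus $A'fA$ commutes with every such $E$, so it is block diagonal.

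For $F=1$, take a standardized series with $\Phi$ symmetric and not diagonal. Then $f$ is real and not diagonal, but $M_1=I/2$. One band is therefore inadequate.

For (c), replace $X_t$ by $A'X_t$, so that $A=I$. Let $\off G$ be the part of $G$ outside the diagonal blocks. If the block signs of $E$ are independent and uniform, the mean of $\hs{G-EGE}^2$ is $2\hs{\off G}^2$. Take $\Psi=E\Phi E$, for which $M(\Psi)=EME$. Squaring and averaging \eqref{eq:stable} and the bound $\hs{\Phi^k-\Psi^k}\leq k\tau^{k-1}\hs{\Phi-\Psi}$, we obtain
\[
\hs{\off\Phi}\leq\frac{C_\theta}{1-\tau}\hs{\off M},\qquad \hs{\off(\Phi^k)}\leq k\tau^{k-1}\hs{\off\Phi}.
\]
By \eqref{eq:poisson}, the eigenvalues of $2\pi f$ lie between $(1-\tau)/(1+\tau)$ and $(1+\tau)/(1-\tau)$. Parseval's identity then gives
\[
\sum D(u_a,u_b)\leq4\pi\Big(\frac{1+\tau}{1-\tau}\Big)^2\sum_{k\geq1}k^2\tau^{2k-2}\,\hs{\off\Phi}^2\leq\frac{4\pi}{(1-\tau)^5}\hs{\off\Phi}^2,
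\]
which yields the upper bound. For the lower bound, use the Cauchy--Schwarz inequality with $f_{a,a}\leq1/\{\pi(1-\tau)\}$ and $\int_0^\pi f_{b,b}\,d\omega=1/2$:
\[
|u_a'Mu_b|^2\leq\frac{D(u_a,u_b)}2\int_0^\pi f_{a,a}f_{b,b}\,d\omega\leq\frac{D(u_a,u_b)}{4\pi(1-\tau)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:higher}}]
If $u'M_jv=0$ for all $j$, then both $R_1(\cos\omega)$ and $R_2(\cos\omega)$ in \eqref{eq:ratio} have a zero inside each band. For $F>n$ both vanish, which proves (a). For (b), put $r=2F-1$. The hypothesis says that $n-r\geq d$.

\emph{Step 1: filters with zero band integrals.} Let $t_1,\dots,t_r$ be the distinct points $e^{\pm i\theta_j}$, $1\leq j\leq F$. None of them equals one. For $\lambda\in(-1,1)^n$ put $\Lambda=\diag(\lambda)$, and let $\mathcal L(\lambda)$ be the $r\times n$ matrix with entries
\[
\mathcal L_{l,k}=\log(1-\lambda_kt_l)-\log(1-\lambda_k),
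\]
using principal logarithms. For $y\in\mathbb R^n$ let $g_y(z)=\sum_ky_k\lambda_kz/(1-\lambda_kz)$. An antiderivative of $\omega\mapsto g_y(e^{-i\omega})$ is $-i\sum_ky_k\log(1-\lambda_ke^{-i\omega})$. If $\mathcal L(\lambda)y=0$, this antiderivative takes the same value at all edges, so every band integral of $g_y$ is zero.

\emph{Step 2: choice of the poles.} For a $d\times n$ matrix $U$, let $O(U,\lambda)$ be the $n\times n$ matrix obtained by stacking $U\Lambda^{q-1},\dots,U\Lambda,U$. We show that there are distinct nonzero $\lambda_k\in(-1,1)$ and a real $U$ such that
\begin{equation}\label{eq:goal}
\mathcal L(\lambda)U'=0,\qquad\det O(U,\lambda)\neq0.
\end{equation}
Take distinct $\lambda_k^0\in(0,1)$, and let $U_0$ have entries $(\lambda_k^0)^{q(a-1)}$, $1\leq a\leq d$, $1\leq k\leq n$. Up to the order of its rows, $O(U_0,\lambda^0)$ is a Vandermonde matrix, so it is invertible. Let $W$ consist of the last $n-r\geq d$ columns of $U_0$. It has rank $d$.

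For an arbitrary complex $r\times n$ matrix $Y=(Y_1,Y_2)$ with $Y_1$ square, set
\[
U(Y)=W\big(-\{\adj(Y_1)Y_2\}',\ \det(Y_1)I_{n-r}\big),\qquad G(Y,\lambda)=\det O(U(Y),\lambda).
\]
Then $YU(Y)'=0$, and $G$ is a polynomial in $(Y,\lambda)$. Because $W$ has rank $d$, the first $r$ columns of $U_0$ equal $-WY_2'$ for some $Y_2$. With $Y_1=I$ we get $U(Y)=U_0$. Hence $G$ is not the zero polynomial.

Suppose that $G(\mathcal L(\lambda),\lambda)=0$ on $(-1,1)^n$. The identity then holds on the unit polydisc. It persists under analytic continuation along any path on which each $\lambda_k$ avoids $1,\bar t_1,\dots,\bar t_r$. Let $\lambda_k$ travel along a loop that winds once about $\bar t_l$ and not about the other points. This adds $2\pi i$ to $\mathcal L_{l,k}$ and leaves all other entries unchanged. So for each $\lambda$, the polynomial $G(\cdot,\lambda)$ vanishes on $\mathcal L(\lambda)+2\pi i\,\mathbb Z^{r\times n}$, and hence everywhere. This contradicts $G\neq0$.

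By continuity we may therefore choose distinct nonzero $\lambda_k\in(-1,1)$ such that $U_1=U(\mathcal L(\lambda))$ satisfies \eqref{eq:goal}. Complex conjugation permutes the rows of $\mathcal L(\lambda)$, so $U=\re U_1+\xi\im U_1$ satisfies the first condition for every $\xi$. The determinant in the second condition is a polynomial in $\xi$ that is nonzero at $\xi=i$. It is thus nonzero for some real $\xi$, which proves \eqref{eq:goal}.

\emph{Step 3: the autoregression.} Since $O=O(U,\lambda)$ is invertible, there are real $d\times d$ matrices $\Psi_1,\dots,\Psi_q$ with
\begin{equation}\label{eq:rec}
U\Lambda^q=\sum_{k=1}^q\Psi_kU\Lambda^{q-k}.
\end{equation}
Their companion matrix is $O\Lambda O^{-1}$. Hence $\Psi(z)=I-\sum_k\Psi_kz^k$ has determinant $\prod_k(1-\lambda_kz)$, which has no zero in the closed unit disc.

Let $g(z)=\sum_{k\geq1}U\Lambda^k\mathbf 1\,z^k$, where $\mathbf 1$ is the vector of ones. Its entries are the functions $g_y$ for the rows $y'$ of $U$. By \eqref{eq:rec}, $\Psi(z)g(z)=\sum_{k=1}^qb_kz^k$ for some $b_k\in\mathbb R^d$. With $(e_{0,t},e_t')'$ a white noise of variance $I_p$ and $\delta>0$, define $X_t=(X_{0,t},Z_t')'$ by
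\[
X_{0,t}=e_{0,t},\qquad Z_t=\sum_{k=1}^q\big(\Psi_kZ_{t-k}+b_kX_{0,t-k}\big)+\delta e_t .
\]
The autoregressive polynomial is block triangular, so Assumption \ref{as:var} holds. With $\gamma=(1,g')'$ and $z=e^{-i\omega}$,
\[
2\pi f(\omega)=\gamma(z)\gamma(z)^*+\delta^2\diag\big(0,\{\Psi(z)^*\Psi(z)\}^{-1}\big).
\]
The cross-spectrum of $Z_t$ with $X_{0,t}$ is $g(z)/2\pi$. By Step 1, the split of coordinate $0$ from the others separates every $M_j$, for every $\delta$.

\emph{Step 4: coherence.} The entries of $\gamma$ are linearly independent, because $U$ has rank $d$ and the poles $1/\lambda_k$ are distinct. So for each real unit vector $u$, the function $u'\gamma(e^{-i\omega})$ has finitely many zeros. Let $\delta_\nu\to0$, and let $u_\nu\to u$ and $v_\nu\to v$ be unit vectors. The coherence of $u_\nu'X_t$ and $v_\nu'X_t$ tends to one at almost every frequency, and bounded convergence gives $D(u_\nu,v_\nu)\to2\pi$. By compactness of the sphere, $\inf_{u,v}D(u,v)\to2\pi$ as $\delta\to0$. A small $\delta$ proves (b).
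\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:reversal}}]
Write $\Phi=S+K$ with $S$ symmetric and $K$ skew-symmetric. A proper nonzero subspace invariant under $S$ and $K$ would give a segmentation, by \eqref{eq:poisson}. So there is no such subspace, $K\neq0$, and every symmetric matrix commuting with $S$ and $K$ is scalar.

By Theorem \ref{thm:variance}, the split separates $\re f$. It therefore separates $\Gamma=I$ and every $\Phi^k+\Phi'^k$. Let $E\neq\pm I$ be the orthogonal reflection in the column space of $A_1$. It commutes with all these matrices, and in particular with $S$. For large real $x$,
\[
2\{(xI-\Phi)^{-1}+(xI-\Phi')^{-1}\}^{-1}=xI-S-K(xI-S)^{-1}K .
\]
Expanding in powers of $1/x$ shows that $E$ commutes with every $KS^jK$. Thus $L=EKE$ is skew-symmetric and satisfies $LS^jL=KS^jK$ for all $j\geq0$.

The vectors $S^jKy$, with $j\geq0$ and $y\in\mathbb R^p$, span a nonzero invariant subspace, hence all of $\mathbb R^p$. They have the same inner products as the vectors $S^jLy$. So there is an orthogonal $W$ with $WS^jK=S^jL$ for all $j$. It follows that $WS=SW$ and $WK=L$. Skew-symmetry of $L$ gives $WK=KW'$, and then $W'K=KW$. Hence $W+W'$ commutes with $S$ and $K$, so it equals $2aI$ with $|a|\leq1$.

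If $a=1$, then $L=K$ and $E$ commutes with $S$ and $K$, which is impossible. If $a=-1$, then $L=-K$ and we take $V=E$. If $|a|<1$, we take $V=(W-W')/(2\sqrt{1-a^2})$. In both cases $V$ is orthogonal, commutes with $S$ and anticommutes with $K$. Therefore $V\Phi V'=\Phi'$.
\end{proof}

\end{document}
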